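\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\ps}{\sigma^{(\varepsilon)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Quasidiagonal finite sections]{Quasidiagonal finite sections and a
three-point inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a bounded operator on a complex Hilbert space and let $P_n$ be
finite rank orthogonal projections with $P_n\to I$ strongly and
$\|[P_n,T]\|\to0$. N.~P.~Brown showed that the finite sections $P_nTP_n$
recover the closed pseudospectra and the singular values (zero included) of
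$T$, its inverse and condition number when $T$ is invertible, and, after
regularization, its least square solutions when $T$ has closed range. We
give a short, self-contained proof. The only delicate step, convergence of
pseudospectra, is reduced to the identity $(A-w)(A+w)=A^2-w^2$, used at three
values of $w$.
\end{abstract}

\maketitle

\section{Introduction}

This note gives an elementary proof of the main result of \cite{brown},
namely Theorems 3.3--3.5 of that paper. The rates of convergence in
\cite[Section 4]{brown} come out of the same argument.

Following Halmos \cite{halmos}, a bounded operator $T$ on a complex Hilbert
space is {\em quasidiagonal} if some sequence of finite rank orthogonal
projections $P_n$ tends strongly to the identity and satisfies
$$\|[P_n,T]\|=\|P_nT-TP_n\|\to0.$$
Brown's theorem says that the finite section method succeeds for every such
sequence. The pseudospectra and singular values of $P_nTP_n$ converge to
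those of $T$. If $T$ is invertible, condition numbers and solutions of
equations converge as well, and if $T$ merely has closed range the same holds
for least square solutions, once small singular values are discarded. The
proof in \cite{brown} embeds $C^*(T)$ in a quotient of a product of matrix
algebras, checks fractality, and then appeals to a series of theorems from the
book of Hagen, Roch and Silbermann \cite{HRS}.

The shortest alternative we can assemble from the later literature has three
steps. The first is convergence of lower norms, a standard device in spectral
approximation (cf.\ \cite{hansen}, \cite{CCL}). The second is the theorem
that the resolvent norm of a bounded Hilbert space operator is not constant on
any open subset of the resolvent set. This goes back to Globevnik
\cite{globevnik} and to Daniluk (see \cite{bottcher}, \cite{shargorodsky}).
Daniluk's proof integrates the Taylor series of the resolvent over a circle,
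and a recent proof of Cornean, Garde and Jensen \cite{CGJ} uses a second order
expansion and a division into cases. The third step combines the first two by
comparing upper and lower limits of open pseudospectra and passing to
closures. It is carried out by Lindner and Schmeckpeper
\cite[Theorem 4.1 and Remark 4.4]{LS}, whose paper is the closest to ours; see
also \cite{bogli}.

We keep the first step and replace the other two by one algebraic inequality,
Lemma \ref{lem:three}. It is proved by expanding squared norms at three
points, with no Taylor expansion, integral or maximum principle. Its constant
does not depend on the Hilbert space, so it applies to $T$ and to all the
finite sections at once, and both halves of the Hausdorff estimate follow from
a single argument. The idea of averaging away cross terms comes from
Daniluk's proof. The contribution here is to average on the vectors $(A+w)u$,
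for which the computation is exact and finite. For the lower norm lemma and
the Moore-Penrose manipulations (cf.\ \cite[Chapter 2]{HRS}) we claim no
novelty. They are proved in full, and none of the works just cited is used in
our proofs.

Section 2 fixes notation and lists the textbook facts we need. Section 3
contains two lemmas and the proof of Brown's theorem. In Section 4 we read off
his rates of convergence, together with a two-sided estimate for pseudospectra
in terms of lower norms. Section 5 treats normal and self-adjoint operators.
The applications to band operators in \cite[Sections 7 and 8]{brown} consist
in constructing projections and inserting bounds for $\|[P_n,T]\|$ into these
results; we do not revisit those constructions.

\section{Notation, definitions and known results}

All Hilbert spaces are complex and nonzero. The following hypothesis is in
force throughout:
\begin{quote}
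{\em $T\in B(H)$, the $P_n$ are nonzero finite rank orthogonal projections
converging strongly to $I$, and $\delta_n:=\|[P_n,T]\|\to0$.}
\end{quote}
The projections need not increase. We put $H_n=P_nH$ and
$T_n=P_nT|_{H_n}\in B(H_n)$.

\begin{center}
{\em Spectral quantities.}
\end{center}

\begin{defn} Let $A$ be a bounded Hilbert space operator.
\begin{enumerate}
\item The {\em lower norm} of $A$ is $\nu(A)=\inf_{\|x\|=1}\|Ax\|$. We also
write $\mu(A)=1/\|A^{-1}\|$, where $\|A^{-1}\|=\infty$ and $\mu(A)=0$ if $A$
is not invertible.
\item For $\eps>0$, the (closed) {\em $\eps$-pseudospectrum} is
$$\ps(A)=\{z\in\C:\mu(A-z)\le\eps\}.$$
\item The set of {\em singular values} is
$\sigma_2(A)=\{s\ge0:s^2\in\sigma(A^*A)\}$. We put
$g(A)=\inf(\sigma_2(A)\setminus\{0\})$, so that $g(0)=\infty$.
\end{enumerate}
\end{defn}

For nonempty compact sets, $\Sigma\subset^\delta\Lambda$ means that
$\dist(z,\Lambda)\le\delta$ for all $z\in\Sigma$. The Hausdorff distance
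$d_H(\Sigma,\Lambda)$ is the least $\delta$ for which
$\Sigma\subset^\delta\Lambda$ and $\Lambda\subset^\delta\Sigma$, and
$\Sigma_n\to\Sigma$ means $d_H(\Sigma_n,\Sigma)\to0$.

\begin{rem}
The definition of $\sigma_2$ printed in \cite{brown} omits $0$, but $0$ has to
be admitted for the theorem to hold. Indeed, let $v\in l^2(\mathbb N)$ be a
unit vector with no zero coordinate, let $T$ be the projection onto $v^\perp$,
and let $P_n$ be the coordinate projections. Then $\delta_n\to0$ and $T_n$ has
the positive singular value $1-\|P_nv\|^2\to0$, whereas the only positive
singular value of $T$ is $1$.
\end{rem}

\begin{center}
{\em Finite sections.}
\end{center}

\begin{defn} The terminology is that of \cite{HRS} and \cite{brown}.
\begin{enumerate}
\item $(T_n)$ is {\em stable} if $\limsup\|T_n^{-1}\|<\infty$.
\item $(T_n)$ is {\em applicable} if $T_n$ is invertible for large $n$ and,
for each $y\in H$, the vectors $T_n^{-1}P_ny$ converge to a solution of
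$Tx=y$.
\item The {\em $\eps$-regularization} $S_\eps$ of a matrix $S$ is obtained
from its singular value decomposition by replacing every singular value
$\le\eps$ with $0$. Thus $\|S_\eps-S\|$ is the largest value so replaced (or
$0$ if there is none), and the Moore-Penrose inverse satisfies
$\|S_\eps^+\|\le1/\eps$.
\item $(T_n)$ is {\em stably regularizable} if there is an $\eps>0$ with
$\|(T_n)_\eps-T_n\|\to0$ and $\sup_n\|(T_n)_\eps^+\|<\infty$.
\end{enumerate}
\end{defn}

\begin{center}
{\em Standard facts.}
\end{center}

Besides the Neumann series and the uniform boundedness principle, we use only
the following.
\begin{enumerate}
\item[(a)] $\mu(A)=\min\{\nu(A),\nu(A^*)\}$. By the triangle inequality,
$\nu(A-z)$ and $\mu(A-z)$ are $1$-Lipschitz in $z$ and are at least
$|z|-\|A\|$. In particular $\ps(A)$ is compact, contains $\sigma(A)$, and lies
in the disc $|z|\le\|A\|+\eps$.
\item[(b)] If $A$ is normal, then
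$\nu(A-z)=\mu(A-z)=\dist(z,\sigma(A))$.
\item[(c)] $A$ has closed range if and only if $g(A)>0$, if and only if it has
a Moore-Penrose inverse $A^+$. In that case $\|A^+\|=1/g(A)$, and $x=A^+y$,
the {\em least square solution} of $Ax=y$, satisfies $x\in\ran A^*$ and
$A^*(y-Ax)=0$. As $AA^+$ and $A^+A$ are the orthogonal projections onto
$\ran A$ and $\ran A^*$, we have
$$A^+AA^*=A^*,\qquad A^+=A^+(AA^+)^*=A^+(A^+)^*A^*.$$
\end{enumerate}

\section{Convergence Results}

The first lemma is where quasidiagonality enters.

\begin{lem}\label{lem:lower}
Let $A\in B(H)$ and $A_n\in B(H_n)$ satisfy $\|Ax-A_nx\|\le\eta_n\|x\|$ for
$x\in H_n$, where $\eta_n\to0$. Then $\nu(A_n-z)\ge\nu(A-z)-\eta_n$ for all
$z\in\C$, and $\nu(A_n-z)\to\nu(A-z)$ uniformly on bounded sets.
\end{lem}

\begin{proof}
For a unit vector $x\in H_n$ we have $\|(A_n-z)x\|\ge\nu(A-z)-\eta_n$, which
is the inequality. For a unit vector $x\in H$,
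$$\nu(A_n-z)\|P_nx\|\le\|(A-z)P_nx\|+\eta_n\to\|(A-z)x\|,$$
so $\limsup\nu(A_n-z)\le\nu(A-z)$. This proves pointwise convergence, which is
uniform on bounded sets because the functions are $1$-Lipschitz.
\end{proof}

On $H_n$ we have $T-T_n=TP_n-P_nT$, and likewise for $T^*$. So the lemma
applies to $(T,T_n)$ and to $(T^*,T_n^*)$ with $\eta_n=\delta_n$, and (a)
gives
\begin{equation}\label{eq:mu}
\mu(T_n-z)\to\mu(T-z)\quad\text{uniformly on bounded sets.}
\end{equation}
On $H_n$ we also have $T^*T-T_n^*T_n=T^*(T-T_n)+(T^*-T_n^*)T_n$. So the lemma
applies to $(T^*T,T_n^*T_n)$ with $\eta_n=2\|T\|\delta_n$, and (b) gives
\begin{equation}\label{eq:dist}
\dist(t,\sigma(T_n^*T_n))\to\dist(t,\sigma(T^*T))
\quad\text{uniformly on }[0,\|T\|^2].
\end{equation}

Uniform convergence of functions does not by itself imply convergence of their
sublevel sets. The second lemma supplies what is missing.

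\begin{lem}[Three-point inequality]\label{lem:three}
Let $A$ be a Hilbert space operator with $\|A\|\le M$, and let $0<r<\eps$. If
$\mu(A-w)\ge\eps$ for each of the three roots of $w^3=r^3$, then
$$\mu(A)^2\ge\eps^2+\frac{r^2(\eps^2-r^2)}{M^2}.$$
\end{lem}

\begin{proof}
Since $\|r(A-r)^{-1}\|\le r/\eps<1$, the operator $A=(A-r)+r$ is invertible.
Let $x$ be a unit vector and put $u=A^{-1}x$, so that $\|u\|\ge1/M$. For each
of the three roots, $(A-w)(x+wu)=Ax-w^2u$, and hence
$$\eps^2\|x+wu\|^2\le\|Ax-w^2u\|^2.$$
Average these three inequalities. The cross terms cancel because
$\sum w=\sum w^2=0$, leaving
$$\eps^2(1+r^2\|u\|^2)\le\|Ax\|^2+r^4\|u\|^2.$$
Thus $\|Ax\|^2\ge\eps^2+r^2(\eps^2-r^2)/M^2$. Take the infimum over $x$; it
equals $\mu(A)^2$ since $A$ is invertible.
\end{proof}

The next three statements are Theorems 3.5, 3.4 and 3.3 of \cite{brown}. Each
is under the standing hypothesis of Section 2.

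\begin{thm}[Spectral Approximations]\label{thm:spec}\leavevmode
\begin{enumerate}
\item $\ps(T_n)\to\ps(T)$ for every $\eps>0$.
\item $\sigma(T)=\bigcap_{\eps>0}\lim_n\ps(T_n)$.
\item $\sigma_2(T_n)\to\sigma_2(T)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $M=2\|T\|+\eps$ and
\begin{equation}\label{eq:gamma}
\gamma_n=\max_{|z|\le\|T\|+\eps}|\mu(T_n-z)-\mu(T-z)|.
\end{equation}
Fix $0<r<\eps$. By \eqref{eq:mu}, for all large $n$ we have
\begin{equation}\label{eq:small}
(\eps+\gamma_n)^2<\eps^2+r^2(\eps^2-r^2)/M^2.
\end{equation}
For such $n$, let $X,Y$ be $T,T_n$ in either order, and let $z\in\ps(X)$. Then
$|z|\le\|T\|+\eps$, so $\|Y-z\|\le M$ and $\mu(Y-z)\le\eps+\gamma_n$. The
conclusion of Lemma \ref{lem:three} therefore fails for $A=Y-z$, so one of the
three points $z+w$ lies in $\ps(Y)$. Hence $d_H(\ps(T_n),\ps(T))\le r$.

(2) This follows from (1), since $\sigma(T)$ is the zero set of $\mu(T-z)$.

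(3) The sets $\sigma(T_n^*T_n)$ and $\sigma(T^*T)$ lie in $[0,\|T\|^2]$.
Evaluating \eqref{eq:dist} at their points shows that
$\sigma(T_n^*T_n)\to\sigma(T^*T)$. Now take square roots, using
$|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$.
\end{proof}

\begin{thm}[Norms and Condition Numbers]\label{thm:norms}\leavevmode
\begin{enumerate}
\item $\|T_n\|\to\|T\|$ and $\|T_n^{-1}\|\to\|T^{-1}\|$, the value $\infty$
being allowed in the second limit.
\item If $T$ is invertible, then $\|T_n\|\|T_n^{-1}\|\to\|T\|\|T^{-1}\|$.
\item If $T$ has closed range, $0<\eps<g(T)$ and $S_n=(T_n)_\eps$, then
$\|S_n-T_n\|\to0$ and $\|S_n\|\|S_n^+\|\to\|T\|\|T^+\|$.
\end{enumerate}
\end{thm}

\begin{proof}
The norm is the largest singular value, so $\|T_n\|\to\|T\|$ by Theorem
\ref{thm:spec}(3). The second limit in (1) is \eqref{eq:mu} at $z=0$, and (2)
follows from (1).

For (3) we may assume $T\ne0$, so that $g=g(T)$ belongs to $\sigma_2(T)$. Put
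$h_n=d_H(\sigma_2(T_n),\sigma_2(T))\to0$. Every singular value of $T_n$ is at
most $h_n$ or at least $g-h_n$, and one of them is within $h_n$ of $g$. Once
$h_n<\min\{\eps,g-\eps\}$, regularization removes exactly those of the first
kind. Then $\|S_n-T_n\|\le h_n$ and $|g(S_n)-g|\le h_n$. Hence
$\|S_n\|\to\|T\|$ and, by (c), $\|S_n^+\|\to1/g=\|T^+\|$.
\end{proof}

\begin{thm}[Operator Equations]\label{thm:eq}\leavevmode
\begin{enumerate}
\item $(T_n)$ is stable if and only if $T$ is invertible.
\item $(T_n)$ is applicable if and only if $T$ is invertible.
\item $(T_n)$ is stably regularizable if and only if $T$ has closed range.
\item If $T$ has closed range and $0<\eps<g(T)$, then
$(T_n)_\eps^+P_ny\to T^+y$ for every $y\in H$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) This is immediate from Theorem \ref{thm:norms}(1).

(2) An applicable sequence is stable by the uniform boundedness principle, so
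$T$ is invertible. Conversely, if $T$ is invertible and $Tx=y$, stability
gives
$$T_n^{-1}P_ny-P_nx=T_n^{-1}P_nT(x-P_nx)\to0.$$

(3) If $T$ has closed range, use Theorem \ref{thm:norms}(3) and the bound
$\|(T_n)_\eps^+\|\le1/\eps$. Conversely, if $\|(T_n)_\eps-T_n\|\to0$, then the
singular values of $T_n$ in $[0,\eps]$ tend uniformly to $0$. By Theorem
\ref{thm:spec}(3), $\sigma_2(T)$ misses $(0,\eps)$, so $g(T)>0$.

(4) Extend $S_n=(T_n)_\eps$ and $S_n^+$ by zero on $H_n^\perp$. By Theorem
\ref{thm:norms}(3), the bounded sequences $S_n$ and $S_n^*$ converge strongly
to $T$ and $T^*$. By (c) we can write $T^+y=T^*u$, where $T^*(y-TT^*u)=0$, and
$$S_n^+y-S_n^*u=S_n^+(y-S_nS_n^*u)=S_n^+(S_n^+)^*\,S_n^*(y-S_nS_n^*u).$$
Here $\|S_n^+(S_n^+)^*\|\le\eps^{-2}$, while $S_n^*(y-S_nS_n^*u)$ tends to
$T^*(y-TT^*u)=0$. Therefore $\lim S_n^+y=\lim S_n^*u=T^+y$.
\end{proof}

This completes the proof of Brown's theorem.

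\section{Commutators and Rates of Convergence}

The inequality in Lemma \ref{lem:lower}, applied to the same three pairs as
before, says that
\begin{align}
\mu(T_n-z)&\ge\mu(T-z)-\delta_n,\label{eq:rate1}\\
\dist(t,\sigma(T_n^*T_n))&\ge\dist(t,\sigma(T^*T))-2\|T\|\delta_n.
\label{eq:rate2}
\end{align}
These give Propositions 4.2 and 4.5 of \cite{brown}, which are the first
proposition below and parts (1) and (2) of the second.

\begin{prop}[Operator Equations]
Suppose that $T$ is invertible and $\delta_n<1/\|T^{-1}\|$. Then $T_n$ is
invertible, and the solutions of $Tx=y$ and $T_nx_n=P_ny$ satisfy
$$\|x-x_n\|\le\|T^{-1}\|\big(\|y-P_ny\|+\delta_n\|x_n\|\big).$$
\end{prop}

\begin{proof}
Invertibility is \eqref{eq:rate1} at $z=0$. The estimate follows from
$T(x-x_n)=(y-P_ny)-(T-T_n)x_n$.
\end{proof}

\begin{prop}[Spectral Approximations]\label{prop:rate}
Let $\eps>0$.
\begin{enumerate}
\item $\ps(T_n)\subset\sigma^{(\eps+\delta_n)}(T)$.
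\item $\sigma_2(T_n)\subset^{\rho_n}\sigma_2(T)$, where
$\rho_n=\sqrt{2\|T\|\delta_n}$.
\item Let $M=2\|T\|+\eps$ and let $\gamma_n$ be as in \eqref{eq:gamma}. If
$\gamma_n\le\eps^3/(16M^2)$, then
$$d_H(\ps(T_n),\ps(T))\le2M\sqrt{\gamma_n/\eps}.$$
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) is immediate from \eqref{eq:rate1}. For (2), take
$t\in\sigma(T_n^*T_n)$ in \eqref{eq:rate2} and pass to square roots. In (3)
the two sets coincide if $\gamma_n=0$. Otherwise $r=2M\sqrt{\gamma_n/\eps}$
satisfies $0<r\le\eps/2$, and since $\gamma_n<\eps$,
$$r^2(\eps^2-r^2)/M^2\ge3\eps\gamma_n>2\eps\gamma_n+\gamma_n^2.$$
This is \eqref{eq:small}, which was shown to imply
$d_H(\ps(T_n),\ps(T))\le r$.
\end{proof}

\begin{rem}
The quantity $\gamma_n$ in (3) cannot be replaced by $\delta_n$. As observed
in \cite[Section 4]{brown}, for diagonal operators one can have $\delta_n=0$
while the pseudospectra converge arbitrarily slowly.
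\end{rem}

\section{Normal and Self-Adjoint Operators}

Finally we recover Propositions 5.1 and 5.3 of \cite{brown}.

\begin{prop}\leavevmode
\begin{enumerate}
\item If $T$ is normal and $\eps>0$, then $\ps(T_n)$ converges to the closed
$\eps$-neighborhood of $\sigma(T)$, and
$\ps(T_n)\subset^{\eps+\delta_n}\sigma(T)$.
\item If $T$ is self-adjoint, then $\sigma(T_n)\to\sigma(T)$ and
$\sigma(T_n)\subset^{\delta_n}\sigma(T)$.
\end{enumerate}
\end{prop}

\begin{proof}
By (b), the pseudospectra of a normal operator are the closed neighborhoods of
its spectrum, so (1) restates Theorem \ref{thm:spec}(1) and Proposition
\ref{prop:rate}(1). In (2), each $T_n$ is self-adjoint too. Thus
\eqref{eq:mu} and \eqref{eq:rate1} are statements about
$\dist(z,\sigma(T_n))$ and $\dist(z,\sigma(T))$, and it suffices to evaluate
them at points of the two spectra.
\end{proof}

\end{document}
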